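\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Fone}{\mathcal{F}_{m,L}^1}
\newcommand{\Ftwo}{\mathcal{F}_{m,L}^2}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ropt}{r_{\mathrm{opt}}}
\newcommand{\rP}{r_{\mathrm{P}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Global convergence and exact asymptotic optimality of a periodic heavy ball method for problems with sector-bounded gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter determines the best $R$-convergence factor of first order methods with prescribed coefficients that converge globally for all, possibly non-convex, functions whose gradient lies in the sector $[m,L]$. The coefficients may vary with time, the memory may be unbounded, and the dimension is at least two. The optimal factor is found for every $\kappa=L/m$. Its logarithm is $-C/\kappa+O(\kappa^{-3})$, where $C=\pi/\max_{0\le x\le\pi/2}(x\cos x)\approx5.599$. A modified heavy ball method with periodic parameters comes arbitrarily close to it. For every $\kappa>3+2\sqrt2$, this factor is strictly smaller than that of the generalized heavy ball method of Ugrinovskii, Petersen and Shames, and than that of any other globally convergent method with constant coefficients and finite memory.
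\end{abstract}

\section{Introduction}
Let $f:\mathbf{R}^n\to\mathbf{R}$ be a differentiable function, not necessarily convex. A classical way to solve the problem
\begin{equation}
\min_{x\in\mathbf{R}^n}f(x)
\end{equation}
is Polyak's heavy ball method~\cite{Polyak}
\begin{equation}\label{eq:HB}
x_{t+1}=x_t-\alpha\nabla f(x_t)+\beta(x_t-x_{t-1}).
\end{equation}
If the Hessian at the minimizer has its spectrum in $[m,L]$, a suitable tuning gives the local $R$-convergence factor $\rP=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=L/m$. That tuning can fail to converge from distant initial points~\cite{LRP}. We ask how much asymptotic speed must be given up to secure global convergence on the following class, which is taken from~\cite{UPS}.

\begin{assumption}\label{A}
The function $f$ is differentiable, it attains its minimum at a point $x^*$, and for given constants $L>m>0$,
\begin{equation}\label{eq:sector}
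\left(m(x-x^*)-\nabla f(x)\right)^T\left(L(x-x^*)-\nabla f(x)\right)\le0\quad\text{for all }x\in\mathbf{R}^n.
\end{equation}
We write $\Fone$ for the class of these functions, and $\Ftwo$ for those among them that are twice differentiable at $x^*$.
\end{assumption}

Ugrinovskii, Petersen and Shames~\cite{UPS} used the circle criterion to find parameters for which~\eqref{eq:HB} converges globally on $\Fone$. Their Theorem~4 minimizes the $R$-factor on $\Ftwo$ over these parameters. The resulting generalized heavy ball (GHB) factor $r^*$ equals $\rP$ for $\kappa\le\kappa_0\triangleq3+2\sqrt2$, and behaves like $1-2/\kappa$ for large $\kappa$. Wu, Petersen, Ugrinovskii and Shames~\cite{WPUS} improved on it by adding a third parameter, as in the triple momentum method~\cite{VFL}. Theirs is the best result for this class that we know of. We show below that no method of that form has a factor smaller than $1-4/(\kappa+1)$.

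Related questions have been studied for other classes and other criteria. Van Scoy and Lessard~\cite{VL} improved the asymptotic factor of globally convergent methods for twice continuously differentiable strongly convex functions. Goujaud, Taylor and Dieuleveut~\cite{GTD} proved that~\eqref{eq:HB} does not accelerate on smooth strongly convex functions. Lessard and Seiler~\cite{LS} showed that the gradient method has the best worst-case rate that can be certified from~\eqref{eq:sector}. For quadratic objectives, periodic coefficients do not improve on $\rP$~\cite{WCJG}.

Under Assumption~\ref{A}, periodic coefficients do help. We use the iteration
\begin{equation}\label{eq:PHB}
x_{t+1}=x_t-\alpha_t\nabla f(x_t)+\beta_t(x_t-y_{t-1}),\qquad
y_t=x_t-\frac{2}{L+m}\nabla f(x_t),
\end{equation}
where $\alpha_t,\beta_t$ are real periodic sequences and $\beta_0=0$. We call it the \emph{periodic heavy ball (PHB) method}. Like~\eqref{eq:HB}, it stores two vectors and evaluates one gradient per step. Its momentum is measured from the gradient step $y_{t-1}$ instead of $x_{t-1}$.

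Our main result, Theorem~\ref{T.main}, gives the exact infimum $\ropt$ of the $R$-factor over all globally convergent methods with prescribed coefficients, and shows that PHB methods have the same infimum. For large $\kappa$ one has $\ropt\approx1-5.599/\kappa$. Theorem~\ref{T.trade} gives the exact trade-off between the $R$-factor and the worst-case global rate. Theorem~\ref{T.const} shows that the improvement over~\cite{UPS,WPUS} is strict for every $\kappa>\kappa_0$.

\section{Background}
Put $c=(L+m)/2$, $d=(L-m)/2$ and $\zeta_0=c/d=(\kappa+1)/(\kappa-1)$. Completing the square turns~\eqref{eq:sector} into
\begin{equation}\label{eq:ball}
\|\nabla f(x)-c(x-x^*)\|\le d\|x-x^*\|.
\end{equation}
This gives $(x-x^*)^T\nabla f(x)\ge m\|x-x^*\|^2$, so a differentiable function satisfying~\eqref{eq:ball} is automatically minimized at $x^*$. For $f\in\Ftwo$, the Hessian $\Delta=\nabla^2f(x^*)$ is symmetric with spectrum in $[m,L]$. Throughout, $D$ is the closed unit disc in $\mathbf{C}$, $J=[-1,1]$, and $\|P\|_E=\max_E|P|$.

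\subsection{Methods with prescribed coefficients}
By a \emph{method} $\I$ we mean an iteration
\begin{equation}\label{eq:method}
x_t=x_0-\sum_{s=0}^{t-1}\gamma_{t,s}\nabla f(x_s),\qquad t=1,2,\ldots,
\end{equation}
whose real coefficients $\gamma_{t,s}$ may depend on $m$ and $L$, but not on $f$ or $x_0$. Examples are~\eqref{eq:PHB}, and~\eqref{eq:HB} with $x_{-1}=x_0$ and any schedule of parameters. The points at which Nesterov's method or the triple momentum method evaluate the gradient also have this form.

The \emph{residual polynomials} of $\I$ are defined by
\begin{equation}\label{eq:res}
P_t(\zeta)=1-(c-d\zeta)\sum_{s=0}^{t-1}\gamma_{t,s}P_s(\zeta).
\end{equation}
They are real, $\deg P_t\le t$, and $P_t(\zeta_0)=1$. For $\zeta\in J$, the function $f(x)=\frac12(c-d\zeta)\|x\|^2$ belongs to $\Ftwo$ and gives $x_t=P_t(\zeta)x_0$.

\subsection{$R$-convergence}
\begin{definition}
The \emph{$R$-factor} and the \emph{worst-case factor} of $\I$ are, respectively,
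\[
r_\I=\sup_{f\in\Ftwo,\ x_0}\ \limsup_{t\to\infty}\|x_t-x^*\|^{1/t},\qquad
\sigma_\I=\limsup_{t\to\infty}\Bigg(\sup_{f\in\Fone,\ x_0\ne x^*}\frac{\|x_t-x^*\|}{\|x_0-x^*\|}\Bigg)^{1/t}.
\]
\end{definition}

The quadratic functions above show that
\begin{equation}\label{eq:quad}
r_\I\ge\sup_{\zeta\in J}\ \limsup_{t\to\infty}|P_t(\zeta)|^{1/t}.
\end{equation}

\begin{definition}\label{D.conv}
A method is \emph{globally convergent} if, for each $f\in\Fone$,
\begin{itemize}
\item[(a)] $\sup_t\|x_t-x^*\|\to0$ as $x_0\to x^*$, and
\item[(b)] $x_t\to x^*$ for every $x_0\in\mathbf{R}^n$.
\end{itemize}
\end{definition}

These are the stability and attraction requirements of~\cite[Definition~2]{UPS}, with no uniformity in $x_0$ or $f$. Our lower bound needs only this much. The methods we construct have the stronger property $\sigma_\I<1$. Since $\|\nabla f(x)\|\le L\|x-x^*\|$, the supremum in the definition of $\sigma_\I$ is finite for each $t$. Hence $\sigma_\I<1$ implies $\|x_t-x^*\|\le M\sigma^t\|x_0-x^*\|$, with constants $M$ and $\sigma<1$ independent of $f$ and $x_0$.

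\subsection{Classical tools}
The Fej\'er--Riesz theorem states that a nonnegative cosine polynomial of degree at most $T$ equals $|Q(e^{i\theta})|^2$ for a real polynomial $Q$ of degree at most $T$. We also use the maximum principle and the following facts from~\cite[Chapters~3, 4 and 6]{Ransford}.
\begin{itemize}
\item[(F1)] A subharmonic function bounded above near an isolated singularity extends subharmonically to it. A bounded harmonic function extends harmonically.
\item[(F2)] Let $u$ be subharmonic on $\mathbf{C}$ and harmonic off a compact set $K$, with $u(\zeta)=\log|\zeta|+O(1)$ at infinity. Then $u(\zeta)=\mathrm{const}+\int\log|\zeta-s|\,d\mu(s)$ for a unique probability measure $\mu$ on $K$.
\item[(F3)] Let $K$ be a finite union of disjoint nondegenerate closed arcs, and let $\nu$ be the harmonic measure of $G=(\mathbf{C}\cup\{\infty\})\setminus K$ at $\zeta_0\in G$. Then $\nu$ is a probability measure on $K$ that gives positive mass to each of these arcs. Moreover, $v(\zeta_0)\le\int v\,d\nu$ whenever $v$ is subharmonic on $G$ and upper semicontinuous on $G\cup K$.
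\item[(F4)] The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini's theorem).
\end{itemize}

\section{Global convergence analysis}
This section reduces the design problem to one about polynomials on the disc $D$. We first show that global convergence rules out exponential growth of $\|P_t\|_D$. We then show that every real polynomial with $P(\zeta_0)=1$ and $\|P\|_D<1$ yields a globally convergent PHB method.

\subsection{A necessary condition}
The proof below uses planar trajectories along which a gradient acts as multiplication by a complex number. Rotating trajectories were used for the heavy ball method in~\cite{GTD}.

\begin{theorem}\label{T.nec}
Let $n\ge2$. Every method satisfies $\limsup_t\|P_t\|_D^{1/t}\le\sigma_\I$. Every globally convergent method satisfies $\limsup_t\|P_t\|_D^{1/t}\le1$.
\end{theorem}

\emph{Proof: }
It is enough to treat $n=2$, since one can add $\frac c2\|x''\|^2$ to $f$ in the remaining variables $x''$ and start them at zero. Identify $\mathbf{R}^2$ with $\mathbf{C}$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. For $y\ne0$, $|\zeta|<1$ and $0<\delta<(1-|\zeta|)|y|$, define the bump
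\[
\varphi(x)=-d\,\langle\zeta y,x-y\rangle\,\big(\max\{0,1-|x-y|^2/\delta^2\}\big)^2 .
\]
It is continuously differentiable, $\nabla\varphi(y)=-d\zeta y$, and $|\varphi|\le d|y|\delta$. Where $a=|x-y|^2/\delta^2\le1$, the gradient is $-d\zeta y$ multiplied by a symmetric matrix with eigenvalues $(1-a)^2$ and $(1-a)(1-5a)$. Both lie in $[-1,1]$, and $|x|\ge|\zeta y|$ on the support. Therefore $|\nabla\varphi(x)|\le d|x|$ everywhere.

Fix $t$, $x_0\neq0$ and $|\zeta|<1$. Place bumps with disjoint supports at the distinct nonzero points among $P_s(\zeta)x_0$, $0\le s\le t$, and add them to $\frac c2|x|^2$. The resulting function $f$ lies in $\Fone$ with $x^*=0$. It satisfies $\nabla f(y)=(c-d\zeta)y$ at these points and at $0$. Induction using~\eqref{eq:method} and~\eqref{eq:res} gives $x_s=P_s(\zeta)x_0$ for $s\le t$. Taking the supremum over $\zeta$ proves the first claim.

For the second claim we need a single function that serves for infinitely many $t$. Suppose the claim fails. Then there is $\vartheta>0$ such that, for infinitely many $t$, some $|\zeta|<1$ satisfies $|P_t(\zeta)|\ge e^{2\vartheta t}$. Let $\Lambda$ be the measure with density $|x|^{-2}$ with respect to area. It is invariant under multiplication by nonzero complex numbers. We choose finitely many closed discs at each stage $j=1,2,\ldots$. After each stage, the discs chosen so far will be pairwise disjoint, will omit $0$, and will have total $\Lambda$-measure less than $\vartheta$.

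Let $E$ be the union of the discs chosen before stage $j$. Take $t\ge j$ and $\zeta$ as above. The annulus $e^{-2\vartheta t}\le|x_0|\le e^{-\vartheta t}$ has $\Lambda$-measure $2\pi\vartheta t$. For each $s\le t$, the set of $x_0$ with $P_s(\zeta)x_0\in E$ has measure less than $\vartheta$. Since $t+1<2\pi t$, the annulus contains a point $x_0^{(j)}$ for which none of the points $P_s(\zeta)x_0^{(j)}$, $s\le t$, lies in $E$. Around each distinct nonzero point $y$ of this list, choose a disc whose radius $\ell$ is small enough to preserve the three requirements. Put a bump at $y$, with this $\zeta$ and with $\delta\le\min\{\ell/2,\ell^2/(d|y|)\}$.

Let $\Phi$ be the sum of the bumps from all stages. In the interior of each disc, $\Phi$ is a single bump. If $x$ lies in the interior of no disc, then $|\Phi(x')|\le4|x'-x|^2$ for all $x'$, because a bump is bounded by $\ell^2$ and its support is at distance at least $\ell/2$ from $x$. Thus $\Phi$ is differentiable at such $x$, with zero gradient. It follows that $f=\frac c2|x|^2+\Phi$ is differentiable everywhere and belongs to $\Fone$. For this $f$, the trajectory from $x_0^{(j)}$ reaches a point of modulus at least $1$, although $x_0^{(j)}\to0$. This contradicts Definition~\ref{D.conv}(a).
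\hfill$\Box$

\subsection{Global convergence of the PHB method}
\begin{theorem}\label{T.real}
Let $P$ be a real polynomial of degree at most $T$ with $P(\zeta_0)=1$, and let $\eta>0$ satisfy $\|P\|_D+\eta<1$. There is a PHB method $\I$ of period $T$ such that, in every dimension $n$ and for every $f\in\Fone$,
\begin{equation}\label{eq:contract}
\|x_{(k+1)T}-x^*\|\le(\|P\|_D+\eta)\|x_{kT}-x^*\|,\qquad k=0,1,\ldots
\end{equation}
Moreover, $\sigma_\I\le(\|P\|_D+\eta)^{1/T}$ and $r_\I\le(\|P\|_J+\eta)^{1/T}$.
\end{theorem}

\begin{remark}
The factorization~\eqref{eq:lattice} below is the lossless lattice structure of digital filter theory~\cite{Vaid}. It also underlies quantum signal processing; see~\cite{Haah}. Passing from linear stability to nonlinear contractivity by choosing a suitable realization has a precedent for Runge--Kutta methods~\cite{HT}, and contractivity under a disc condition was studied in~\cite{DJ}. \hfill$\blacksquare$
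\end{remark}

\emph{Proof of Theorem~\ref{T.real}: }
Let $M=\|P\|_D>0$. By the Fej\'er--Riesz theorem, there is a real polynomial $Q$ of degree at most $T$ such that $V=[P/M~~Q]^T$ has unit norm on the unit circle. We claim that $V=V_T$ for suitable angles $\theta_0,\ldots,\theta_T$, where
\begin{equation}\label{eq:lattice}
V_0=O_0\begin{bmatrix}1\\0\end{bmatrix},\qquad
V_{j+1}(\zeta)=O_{j+1}\begin{bmatrix}\zeta&0\\0&1\end{bmatrix}V_j(\zeta),\qquad
O_j=\begin{bmatrix}\cos\theta_j&\sin\theta_j\\-\sin\theta_j&\cos\theta_j\end{bmatrix}.
\end{equation}
Indeed, write $V=\sum_{j=0}^Tv_j\zeta^j$ with $v_j\in\mathbf{R}^2$. For $T\ge1$, the $T$th Fourier coefficient of $\|V(e^{i\theta})\|^2\equiv1$ is $\langle v_0,v_T\rangle=0$. So there is a rotation $O_T$ whose first column is orthogonal to $v_0$ and whose second column is orthogonal to $v_T$. Then $\mathrm{diag}(\zeta^{-1},1)O_T^{-1}V$ is a real polynomial vector of degree at most $T-1$ with unit norm on the circle. The claim follows by induction.

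Put $[a_j~~b_j]^T=V_j(\zeta_0)$, so that $a_T=1/M$. Each $a_j$ is a trigonometric polynomial in the angles. It is not identically zero, as it equals $\zeta_0^j$ when all angles vanish. An arbitrarily small change of the angles therefore makes all $a_j$ and all $\sin\theta_j$ nonzero. After this change, let $\tilde P$ be the first entry of $V_T$ divided by $a_T$. By continuity we may assume that $1/|a_T|\le M+\eta$ and $\|\tilde P-P\|_J\le\eta$. Define $\beta_0=0$ and
\begin{equation}\label{eq:par}
\alpha_j=\frac{a_j\cos\theta_{j+1}}{d\,a_{j+1}}\quad(0\le j<T),\qquad
\beta_j=\frac{\zeta_0a_{j-1}\sin\theta_{j+1}}{a_{j+1}\sin\theta_j}\quad(1\le j<T),
\end{equation}
and extend both sequences with period $T$.

Let $f\in\Fone$. The method commutes with translations, so we take $x^*=0$. Starting from $A_0=a_0x_0$ and $B_0=b_0x_0$, define vectors in $\mathbf{R}^n$ by
\begin{equation}\label{eq:nonlin}
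x_j=\frac{A_j}{a_j},\quad y_j=x_j-\frac{\nabla f(x_j)}{c},\quad N_j=\zeta_0a_jy_j,\quad
\begin{bmatrix}A_{j+1}\\B_{j+1}\end{bmatrix}=(O_{j+1}\otimes I_n)\begin{bmatrix}N_j\\B_j\end{bmatrix}.
\end{equation}
We check that $x_0,\ldots,x_T$ are the iterates of~\eqref{eq:PHB}. For $j\ge1$, inverting $O_j$ gives $N_{j-1}=A_j\cos\theta_j-B_j\sin\theta_j$. Eliminating $B_j$, we obtain
\[
A_{j+1}=N_j\cos\theta_{j+1}+\frac{\sin\theta_{j+1}}{\sin\theta_j}\left(A_j\cos\theta_j-N_{j-1}\right).
\]
After division by $a_{j+1}$, this reads $x_{j+1}=c\alpha_jy_j+\omega_jx_j-\beta_jy_{j-1}$ for a scalar $\omega_j$. The same elimination in~\eqref{eq:lattice} at $\zeta=\zeta_0$ gives $1=c\alpha_j+\omega_j-\beta_j$. Together, these two identities are~\eqref{eq:PHB}. For $j=0$ we have $x_1=c\alpha_0y_0+(b_0\sin\theta_1/a_1)x_0$. The coefficients again sum to one, so $x_1=x_0-\alpha_0\nabla f(x_0)$.

By~\eqref{eq:ball}, $\zeta_0\|y_j\|\le\|x_j\|$, that is, $\|N_j\|\le\|A_j\|$. Since $O_{j+1}$ is orthogonal, $\|A_j\|^2+\|B_j\|^2$ does not increase with $j$. Its initial value is $\|x_0\|^2$, and hence $\|x_T\|\le\|x_0\|/|a_T|$. Because $\beta_{kT}=0$, every period applies the same map $x_0\mapsto x_T$. This proves~\eqref{eq:contract}. Within a period, $\|x_{kT+j}\|\le\|x_{kT}\|/|a_j|$, and the bound on $\sigma_\I$ follows.

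If $\nabla f(x)=(c-d\zeta)x$, then $N_j=\zeta A_j$. Comparing~\eqref{eq:nonlin} with~\eqref{eq:lattice} shows that the residual polynomial $P_T$ is $\tilde P$. For $f\in\Ftwo$, the chain rule now shows that the map $x_0\mapsto x_T$ has derivative $\tilde P((cI_n-\Delta)/d)$ at $0$. This matrix has norm at most $\|\tilde P\|_J$. As $x_{kT}\to0$, we get $\|x_{(k+1)T}\|\le(\|P\|_J+\eta+o(1))\|x_{kT}\|$, which gives the bound on $r_\I$.
\hfill$\Box$

\begin{example}
Let $\kappa=10$, so that $\zeta_0=11/9$, and take $P=p/p(\zeta_0)$ with $p(\zeta)=5\zeta^4-2\zeta^2-1$. Here $p(\zeta_0)=47042/6561>7.169$ and $\|p\|_J=2$. Also $|p(e^{i\theta})|^2=40-16\cos2\theta-20\cos^22\theta\le43.2$, so $\|P\|_D<0.92$. Theorem~\ref{T.real} gives a globally convergent method of period $4$ with $r_\I<0.727$. The GHB factor for this $\kappa$ is $r^*\approx0.768$.
\end{example}

\section{The optimal $R$-convergence factor of globally convergent methods}
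It remains to find how small a polynomial with $P(\zeta_0)=1$ can be on $J$ when its size on $D$ is restricted. Potential theory is a standard tool for such questions about linear iterations~\cite{DTT}. The function $u$ constructed below is a weighted extremal function of the kind studied in~\cite{ST}.

For $0<\eps\le1$, define
\begin{equation}\label{eq:gh}
h(\eps)=\frac12\int_0^{\arcsin\eps}\sqrt{\frac{\eps}{\sin\theta}-1}\;d\theta,\qquad
g(\eps)=\int_0^{\log\zeta_0}\sqrt{\frac{1+\sqrt{1+\eps^2/\sinh^2y}}{2}}\;dy,
\end{equation}
and put
\[
r_\eps=e^{-g(\eps)},\qquad\sigma_\eps=e^{h(\eps)-g(\eps)}.
\]
Let $\Gamma=\{e^{i\theta}:|\sin\theta|\ge\eps\}$. Let $K=J\cup\Gamma$ if $\eps<1$, and $K=J$ if $\eps=1$.

\begin{lemma}\label{L.u}
There is a continuous subharmonic function $u$ on $\mathbf{C}$, harmonic off $K$, such that $u(\bar\zeta)=u(\zeta)$, $u(\zeta)=\log|\zeta|+O(1)$ at infinity, and
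\[
u=0\text{ on }J,\qquad u=h(\eps)\text{ on }\Gamma,\qquad u\le h(\eps)\text{ on }D,\qquad u(\zeta_0)=g(\eps).
\]
\end{lemma}

\emph{Proof: }
Using principal square roots, set
\begin{equation}\label{eq:psi}
w(\zeta)=1+\frac{4\eps^2\zeta^2}{(\zeta^2-1)^2},\qquad
\tau=\begin{cases}\sqrt w,&|\zeta|>1,\\-\sqrt w,&|\zeta|<1,\end{cases}\qquad
\psi=\sqrt{\frac{1+\tau}{2}} .
\end{equation}
Since $w=1+4\eps^2(\zeta-1/\zeta)^{-2}$, we have $w\in(-\infty,0]$ exactly when $\zeta=e^{i\theta}$ with $0<|\sin\theta|\le\eps$. Also, $w\in[1,\infty)$ only for real $\zeta$. In particular, $\tau$ is analytic off the unit circle. On the circle, $w=1-\eps^2/\sin^2\theta$.

Near a point $e^{i\theta}$ with $0<|\sin\theta|<\eps$, take the analytic square root of $w$ that equals $\tau$ outside the circle. It is purely imaginary on the circle, so by reflection it obeys the identity $\tau(1/\bar\zeta)=-\overline{\tau(\zeta)}$. The function $\tau$ obeys the same identity, so the two also agree inside. Thus $\tau$ is analytic on $\Omega=\mathbf{C}\setminus(J\cup\Gamma)$. It takes no value in $(-\infty,-1]$ there, since it is positive at the real points of $\Omega$. Consequently $\psi$ is analytic on $\Omega$, and $\mathrm{Re}\,\psi>0$.

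Define
\begin{equation}\label{eq:u}
u(\zeta)=\mathrm{Re}\int_1^\zeta\frac{\psi(s)}{s}\,ds
\end{equation}
separately in the upper half-disc, the lower half-disc and the exterior of $D$, integrating within each region. In each region, $\psi(s)/s$ extends continuously to the boundary except at $\pm1$, where it is $O(|s\mp1|^{-1/2})$. At $0$ this follows from $1+\tau=-2\eps^2s^2+O(s^4)$. At infinity $\psi=1+O(s^{-2})$, so $u$ is single-valued in the exterior and equals $\log|\zeta|+O(1)$. Each of the three pieces is therefore continuous up to its boundary.

On $(-1,1)$ we have $\tau\le-1$, so the boundary values of $\psi$ are imaginary and $u=0$ on $J$. Along the circle, $\partial u/\partial\theta=-\mathrm{Im}\,\psi$ on either side. Off $\Gamma$, the two boundary values of $\psi$ coincide. On $\Gamma$ we have $0\le w<1$, so both are real. The pieces thus fit together into a continuous function on $\mathbf{C}$, which is harmonic on $\Omega$ and constant on each component of $\Gamma$. It is invariant under $\zeta\mapsto\bar\zeta$ and $\zeta\mapsto-\zeta$, because $\psi(\bar\zeta)=\overline{\psi(\zeta)}$, $\psi(-\zeta)=\psi(\zeta)$ and $u(0)=0$.

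For $\zeta=e^{y+i\theta}$ we have $w=1+\eps^2/\sinh^2(y+i\theta)$. Taking $\theta=0$ gives $u(\zeta_0)=g(\eps)$. For $y>0$ and $0<\theta<\pi/2$, the same formula gives $\mathrm{Im}\,w<0$. Hence, on the arc $0<\theta<\arcsin\eps$,
\[
\tau=-i\sqrt{\frac{\eps^2}{\sin^2\theta}-1},\qquad|1+\tau|=\frac{\eps}{\sin\theta},\qquad
\frac{\partial u}{\partial\theta}=-\mathrm{Im}\,\psi=\frac12\sqrt{\frac{\eps}{\sin\theta}-1}.
\]
By symmetry, $u=h(\eps)$ on $\Gamma$ and $u\le h(\eps)$ on the circle. The radial derivative of $u$ on $\Omega$ is $\mathrm{Re}\,\psi/|\zeta|>0$. So $u\le h(\eps)$ on $D$, and $u\ge0$ everywhere.

Finally we check subharmonicity. On $J$, the submean inequality holds because $u\ge0$. Near a point of $\Gamma$ with $|\sin\theta|>\eps$ we have $0<w<1$ on the circle, so the outer and inner pieces of $u$ both extend harmonically across it. They agree on the circle, and their radial derivatives there are $\sqrt{(1+\sqrt w)/2}$ and $\sqrt{(1-\sqrt w)/2}$, respectively. The first is larger, so $u$ is locally the maximum of two harmonic functions. The finitely many points of the circle with $|\sin\theta|=\eps$ are covered by (F1). When $\eps=1$, (F1) also shows that $u$ is harmonic at the two points of $\Gamma=\{\pm i\}$.
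\hfill$\Box$

\begin{lemma}\label{L.poly}
Let $0<\eps\le1$.
\begin{itemize}
\item[(a)] Let $P_t$ be polynomials with $\deg P_t\le t$, $P_t(\zeta_0)=1$ and $\limsup_t\|P_t\|_D^{1/t}\le\sigma_\eps$. Then
\[
\sup_{\zeta\in J}\limsup_{t\to\infty}|P_t(\zeta)|^{1/t}\ge r_\eps.
\]
For $\eps=1$, it is enough that $\limsup_t\|P_t\|_D^{1/t}$ be finite.
\item[(b)] There are real polynomials $p_T$ of degree $T=2,4,\ldots$ with $p_T(\zeta_0)=1$, $\limsup_T\|p_T\|_D^{1/T}\le\sigma_\eps$ and $\limsup_T\|p_T\|_J^{1/T}\le r_\eps$.
\end{itemize}
\end{lemma}

\emph{Proof: }
(a) Let $r$ be any number larger than the supremum. The function $v_t=t^{-1}\log|P_t|-u$ is upper semicontinuous, subharmonic off $K$, and bounded above near infinity. By (F1) and (F3),
\[
-g(\eps)=v_t(\zeta_0)\le\int_Kv_t\,d\nu .
\]
On $K\subset D$, the functions $v_t$ have a common upper bound. Their upper limit is at most $\log r$ on $J$, and at most $\log\sigma_\eps-h(\eps)=-g(\eps)$ on $K\setminus J$. The latter set is empty when $\eps=1$. Fatou's lemma gives $-g(\eps)\le\nu(J)\log r-(1-\nu(J))g(\eps)$. Since $\nu(J)>0$, we conclude that $r\ge r_\eps$.

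(b) Let $\mu$ be the measure given by (F2). By uniqueness, it is invariant under conjugation. For even $T$, choose $T/2$ points of $K$ whose empirical measures converge weakly to $\mu$, and adjoin their conjugates, counting multiplicities. The empirical measures $\mu_T$ of the resulting points $s_1,\ldots,s_T$ also converge to $\mu$. Put $p_T(\zeta)=\prod_k(\zeta-s_k)/(\zeta_0-s_k)$.

For $\delta>0$, we have $\log|\zeta-s|\le\log\max\{|\zeta-s|,\delta\}$. The integral of the right side against $\mu_T$ converges to its integral against $\mu$, uniformly for $\zeta\in D$, by equicontinuity. As $\delta\downarrow0$, the latter integral decreases to the continuous function $\int\log|\zeta-s|\,d\mu(s)$. By Dini's theorem this convergence is also uniform on $D$. Finally, $\log|\zeta_0-s|$ is continuous on $K$. For $E=D$ and $E=J$ we therefore obtain
\[
\limsup_{T\to\infty}T^{-1}\log\|p_T\|_E\le\max_Eu-u(\zeta_0),
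\]
and Lemma~\ref{L.u} evaluates the right side.
\hfill$\Box$

We now choose $\eps$. The substitution $\sin\theta=\eps x$ gives
\begin{equation}\label{eq:h2}
\frac{h(\eps)}{\eps}=\frac12\int_0^1\sqrt{\frac{1-x}{x(1-\eps^2x^2)}}\;dx .
\end{equation}
This is continuous and increasing in $\eps$, from $\pi/4$ at $\eps=0$ to $h(1)=\log(1+\sqrt2)$. By~\eqref{eq:gh}, $g(\eps)/\eps$ is continuous and strictly decreasing, from $+\infty$ to $g(1)=\mathrm{arcosh}\,\zeta_0=-\log\rP$. The inequality $g(1)<h(1)$ is equivalent to $\kappa>\kappa_0$. Hence, for $\kappa>\kappa_0$, the equation
\begin{equation}\label{eq:root}
g(\eps)=h(\eps)
\end{equation}
has exactly one solution $\eps_\kappa\in(0,1)$. For $\kappa\le\kappa_0$ we put $\eps_\kappa=1$. In both cases, $\sigma_\eps<1$ for $0<\eps<\eps_\kappa$.

\begin{theorem}\label{T.main}
Let $n\ge2$. The infimum of $r_\I$ over all globally convergent methods~\eqref{eq:method} is
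\begin{equation}\label{eq:ropt}
\ropt=\begin{cases}\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1},&1<\kappa\le\kappa_0,\\[3mm]
e^{-h(\eps_\kappa)},&\kappa>\kappa_0.\end{cases}
\end{equation}
For every $r>\ropt$ there is a PHB method with $\sigma_\I<1$ and $r_\I<r$ in all dimensions $n\ge1$. As $\kappa\to\infty$,
\begin{equation}\label{eq:asym}
-\log\ropt=\frac C\kappa+O(\kappa^{-3}),\qquad C=\frac{\pi}{\xi\cos\xi}\approx5.599,
\end{equation}
where $\xi\approx0.86033$ is the root of $\xi\tan\xi=1$ in $(0,\pi/2)$, that is, the maximizer of $x\cos x$ on this interval.
\end{theorem}

\emph{Proof: }
The right side of~\eqref{eq:ropt} is $r_{\eps_\kappa}$. By Theorem~\ref{T.nec}, a globally convergent method has $\limsup_t\|P_t\|_D^{1/t}\le1$. Either $\sigma_{\eps_\kappa}=1$ or $\eps_\kappa=1$, so Lemma~\ref{L.poly}(a) applies. With~\eqref{eq:quad}, it gives $r_\I\ge r_{\eps_\kappa}$.

Conversely, let $r>r_{\eps_\kappa}$. Choose $\eps<\eps_\kappa$ with $r_\eps<r$. Since $\sigma_\eps<1$, Lemma~\ref{L.poly}(b) gives $\|p_T\|_D<1$ and $\|p_T\|_J<r^T$ for large even $T$. Theorem~\ref{T.real}, with $\eta$ small, provides the required PHB method.

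To prove~\eqref{eq:asym}, let $b=\sinh(\log\zeta_0)=2\kappa/(\kappa^2-1)$ and $X=b/\eps$. After the substitution $\sinh y=\eps x$, equation~\eqref{eq:root} becomes
\begin{equation}\label{eq:X}
\int_0^X\sqrt{\frac{1+\sqrt{1+x^{-2}}}{2(1+\eps^2x^2)}}\;dx=\frac12\int_0^1\sqrt{\frac{1-x}{x(1-\eps^2x^2)}}\;dx .
\end{equation}
At $\eps=0$, the right side is $\pi/4$. On the left, the substitution $x=v^2/(2\sqrt{1+v^2})$ gives the integrand $(2+v^2)/(2(1+v^2))$, with primitive $(v+\arctan v)/2$. The equation $v+\arctan v=\pi/2$ has the root $v=\xi$. So at $\eps=0$ the solution of~\eqref{eq:X} is
\[
X_0=\frac{\xi^2}{2\sqrt{1+\xi^2}}=\frac{\xi\cos\xi}{2}.
\]
Both sides of~\eqref{eq:X} are smooth in $(X,\eps^2)$ near $(X_0,0)$, and the left side has a positive derivative in $X$. The implicit function theorem gives a smooth solution $X(\eps^2)=X_0+O(\eps^2)$. For small $b$, the equation $\eps X(\eps^2)=b$ then has a root $\eps=b/X_0+O(b^3)$. By uniqueness, this root is $\eps_\kappa$. Finally,~\eqref{eq:h2} gives $h(\eps_\kappa)=\pi\eps_\kappa/4+O(\eps_\kappa^3)=\pi/(2X_0\kappa)+O(\kappa^{-3})$.
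\hfill$\Box$

One may also prescribe a worst-case rate on $\Fone$. The other values of $\eps$ give the cost of doing so.

\begin{theorem}\label{T.trade}
Let $n\ge2$ and $0<\eps<\eps_\kappa$. Every method with $\sigma_\I\le\sigma_\eps$ has $r_\I\ge r_\eps$. For every $\eta>0$ there is a PHB method with $\sigma_\I<\sigma_\eps+\eta$ and $r_\I<r_\eps+\eta$.
\end{theorem}

\emph{Proof: }
The first claim follows from Theorem~\ref{T.nec}, Lemma~\ref{L.poly}(a) and~\eqref{eq:quad}. Since $\sigma_\eps<1$, the second follows by applying Theorem~\ref{T.real} to the polynomials of Lemma~\ref{L.poly}(b) with $T$ large.
\hfill$\Box$

\begin{remark}
As $\eps\downarrow0$, both $r_\eps$ and $\sigma_\eps$ tend to $1/\zeta_0=(\kappa-1)/(\kappa+1)$, the factor of the gradient method. No method has a smaller $\sigma_\I$, by Theorem~\ref{T.nec} and the inequality $1=|P_t(\zeta_0)|\le\zeta_0^t\|P_t\|_D$. This agrees with~\cite{LS}. The curve $(\sigma_\eps,r_\eps)$ thus runs from the gradient method to the optimum of Theorem~\ref{T.main}. \hfill$\blacksquare$
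\end{remark}

We finish by comparing $\ropt$ with the factors in~\cite{UPS,WPUS}. A \emph{constant-coefficient method of order $k$} is a Lur\'e system whose linear part has transfer function $q(z)/p(z)$. Here $p$ and $q$ are real, $p$ is monic of degree $k$, $p(1)=0$ and $\deg q<k$. In~\eqref{eq:method}, $\gamma_{t,s}$ is then the coefficient of $z^{s-t}$ in the expansion of $q/p$ at infinity. The methods of~\cite{UPS,WPUS,VFL} have order $2$.

Let $\chi_\lambda=p+\lambda q$, and let $\rho(\lambda)$ be the largest modulus of a root of $\chi_\lambda$. Let $\mathcal{C}_k$ be the set of such pairs $(p,q)$ with $\rho(\lambda)\le1$ for all complex $\lambda$ in the disc $|\lambda-c|\le d$. Put
\[
r^{(k)}=\min_{\mathcal{C}_k}\ \max_{m\le\lambda\le L}\rho(\lambda).
\]
The set $\mathcal{C}_k$ is closed and contains the gradient method. It is bounded, because $\chi_m$ and $\chi_L$ are monic with roots in $D$. So the minimum exists.

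If $p,q$ are coprime and $\lambda=c-d\zeta\ne0$, then~\eqref{eq:res} gives $\sum_tP_t(\zeta)z^{-t}=zp(z)/((z-1)\chi_\lambda(z))$, whence $\limsup_t|P_t(\zeta)|^{1/t}=\rho(\lambda)$. A common factor of $p$ and $q$ can be replaced by a power of $z$ without changing the method. By Theorem~\ref{T.nec} and~\eqref{eq:quad}, every globally convergent method of order $k$ in dimension $n\ge2$ therefore has $r_\I\ge r^{(k)}$. In particular, the optimized factors of~\cite{UPS,WPUS} are at least $r^{(2)}$.

\begin{theorem}\label{T.const}
If $\kappa>\kappa_0$, then $r^{(k)}>\ropt$ for every $k\ge1$. Moreover, $r^{(2)}\ge(\kappa-3)/(\kappa+1)$.
\end{theorem}

\emph{Proof: }
Take $\eps=\eps_\kappa\in(0,1)$ and write $h=h(\eps)=g(\eps)$. Suppose that a pair in $\mathcal{C}_k$ has $\rho\le e^{-h}$ on $[m,L]$. By (F4), applied to the companion matrix, $v(\zeta)=\log\rho(c-d\zeta)$ is subharmonic. It is at most $\log|\zeta|+O(1)$ at infinity, and $v(\zeta_0)\ge0$ since $p(1)=0$. Thus $v-u+h$ is subharmonic on $(\mathbf{C}\cup\{\infty\})\setminus K$, nonpositive on $K$, and nonnegative at $\zeta_0$. By the maximum principle, $v=u-h$ off $K$.

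It follows that $\rho(\lambda)$ grows linearly in $|\lambda|$. This forces $\deg q=k-1$, since otherwise all roots are $O(|\lambda|^{1/2})$. The rational function $Z(z)=(c+p(z)/q(z))/d$ then has a simple pole at infinity. For large $|z|$, the polynomial $\chi_{c-dZ(z)}$ has the root $z$, while its other roots stay bounded. Hence $\log|z|=u(Z(z))-h$. Differentiating and using~\eqref{eq:u}, we get
\[
\psi(Z(z))=\frac{Z(z)}{zZ'(z)}.
\]
So $S=(Z^2-1)(2\psi(Z)^2-1)$ is a rational function of $z$. By~\eqref{eq:psi},
\[
S^2=(Z^2-1)^2+4\eps^2Z^2 .
\]
The quartic on the right has the four distinct roots $\pm\sqrt{1-\eps^2}\pm i\eps$, so this equation defines a curve of genus one. Such a curve admits no nonconstant rational map from the Riemann sphere. This contradiction proves the first claim.

Now let $k=2$, and suppose that a pair in $\mathcal{C}_2$ has $\rho\le r<1$ on $[m,L]$. The function $H=\chi_L/\chi_m$ is analytic on $|z|\ge1$, with $H(\infty)=1$ and $H(1)=\kappa$. If $H(z)=-a$ with $|z|>1$ and $\mathrm{Re}\,a\ge0$, then $z$ is a root of $\chi_\lambda$ for $\lambda=(L+am)/(1+a)$. This is impossible, since $|\lambda-c|\le d$. So $\mathrm{Re}\,H\ge0$ on the unit circle. By the Fej\'er--Riesz theorem, $\mathrm{Re}\,H=|F|^2$ there, where $F=N/\chi_m$ and $\deg N\le2$. The mean of $|F|^2$ over the circle is $H(\infty)=1$. If $z_1,z_2$ are the roots of $\chi_m$, the space of such quotients has the orthonormal basis
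\[
1,\qquad\frac{\sqrt{1-|z_1|^2}}{z-z_1},\qquad\frac{\sqrt{1-|z_2|^2}}{z-z_2}\cdot\frac{1-\bar z_1z}{z-z_1}.
\]
The Cauchy--Schwarz inequality gives
\[
\kappa=|F(1)|^2\le1+\sum_{j=1}^2\frac{1-|z_j|^2}{|1-z_j|^2}\le1+2\,\frac{1+r}{1-r},
\]
and so $r\ge(\kappa-3)/(\kappa+1)$.
\hfill$\Box$

Table~\ref{tab} shows the size of the improvement. For large $\kappa$, the decay exponent $-\log\ropt$ is about $2.8$ times that of the GHB method. It is at least $C/4\approx1.4$ times that of any globally convergent method of order $2$, in the limit $\kappa\to\infty$.

\begin{table}[ht]
\centering
\caption{Approximate values of the $R$-factors}\label{tab}
\begin{tabular}{c|cccc}
$\kappa$&GHB factor $r^*$ of~\cite{UPS}&lower bound for order $2$&$\ropt$&$\rP$ (local convergence only)\\\hline
10&0.768&0.636&0.579&0.519\\
25&0.916&0.846&0.800&0.667\\
100&0.980&0.960&0.946&0.818
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
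For every sector, we have found the best $R$-factor compatible with global convergence among methods with prescribed coefficients. A modified heavy ball method with periodic parameters approaches this factor. When $\kappa>3+2\sqrt2$, no constant-coefficient method of finite order reaches it.

Several questions remain. The value $\ropt$ is an infimum, and we have not estimated the period needed to come within a given distance of it. Nor have we bounded the parameters~\eqref{eq:par}, which need not be positive, or the transient factors $1/|a_j|$ within a period. The lower bound does not cover $n=1$, or methods whose coefficients adapt to the observed gradients. It would also be interesting to know whether~\eqref{eq:HB} itself, with time-varying $\alpha$ and $\beta$, can approach $\ropt$.

\begin{thebibliography}{99}
\bibitem{DJ} G. Dahlquist and R. Jeltsch. Generalized disks of contractivity for explicit and implicit Runge--Kutta methods. Report TRITA-NA-7906, Royal Institute of Technology, Stockholm, 1979.
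\bibitem{DTT} T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Review}, 40:547--578, 1998.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. \emph{Mathematical Programming}, 2025. arXiv:2307.11291.
\bibitem{Haah} J. Haah. Product decomposition of periodic functions in quantum signal processing. \emph{Quantum}, 3:190, 2019.
\bibitem{HT} E. Hairer and H. T\"urke. The equivalence of B-stability and A-stability. \emph{BIT}, 24:520--528, 1984.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26:57--95, 2016.
\bibitem{LS} L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. In \emph{Proc. American Control Conference}, 2020. arXiv:1904.09046.
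\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. and Math. Physics}, 4(5):1--17, 1964.
\bibitem{Ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{ST} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{UPS} V. Ugrinovskii, I. R. Petersen, and I. Shames. Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems. arXiv:2202.02914, 2022.
\bibitem{Vaid} P. P. Vaidyanathan. Passive cascaded-lattice structures for low-sensitivity FIR filter design, with applications to filter banks. \emph{IEEE Trans. Circuits and Systems}, 33:1045--1064, 1986.
\bibitem{VFL} B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Systems Letters}, 2:49--54, 2018.
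\bibitem{VL} B. Van Scoy and L. Lessard. The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. arXiv:2506.01168, 2025.
\bibitem{WPUS} A. X. Wu, I. R. Petersen, V. Ugrinovskii, and I. Shames. A generalized accelerated gradient optimization method. In \emph{Proc. American Control Conference}, 2024.
\bibitem{WCJG} W. Wu, J. Chen, M. R. Jovanovi\'c, and T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.
\end{thebibliography}

\end{document}
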